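# On the Exactness of Dual CVaR Decompositions for Randomized Policies and Fleets of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual dynamic program (DP) for the static CVaR of a Markov decision process (MDP) can overestimate the optimum, and in general no deterministic policy on its risk-augmented state space is optimal at all risk levels. We show that this DP nevertheless solves a static CVaR problem. Consider $N$ MDPs with returns in $[0,1]$, known individual dynamics and unknown mutual dependence. We prove that the best worst-case static $\mathrm{CVaR}_\alpha$ of their average return, over all centralized controllers, equals the average of their dual DP values up to $\sqrt{\ln(1/\alpha)/(2N)}$, for every horizon. One risk-dependent policy per system approaches this guarantee at all risk levels, without communication. It is obtained by replacing the maximum in CVaR value iteration with a softmax. Behind this result is an exact statement about a single MDP: when only transitions are perturbed, the softmax policy is uniformly optimal and has no evaluation gap for the entropy-regularized objective. We also prove that the rate in $N$ and $\alpha$ is optimal for non-communicating controllers, and that a domain-independent grid of polynomially many risk levels suffices.

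## 1 Introduction

Reinforcement learning (RL) usually ranks policies by their expected return. When rare outcomes are costly, a common alternative is the *static* conditional value-at-risk (CVaR), the mean of the worst $\alpha$-fraction of returns (Rockafellar & Uryasev, 2000). The return that matters is often an aggregate. A lender manages many loans, and a hospital treats many patients. Individual trajectories reveal the dynamics of each such system, but they do not reveal how the systems fail together.

For a single MDP, static CVaR can be optimized by adding the accumulated reward to the state (Bäuerle & Ott, 2011; Muni et al., 2026). The dual approach adds a risk level in $[0,1]$ instead (Pflug & Pichler, 2016). It leads to the CVaR value iteration (CVaR VI) of Chow et al. (2015), which was designed to give one policy for all risk levels. Hau et al. (2023) showed that its value and its policy can both be wrong. Godbout & Durand (2025) traced the failure to an evaluation gap and proved that a uniformly optimal risk-dependent policy need not exist. They work with deterministic policies in order to separate the *external* risk of the environment from the *internal* risk of randomization, and they call for dual algorithms with rigorous guarantees. Among positive results, Feinberg & Ding (2025) identify the dual value with a time-consistent risk measure that bounds the static CVaR. Min et al. (2022) solve a continuous-time liquidation problem exactly by treating the risk level as a martingale.

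**Contributions.** We identify a static CVaR problem that the dual DP solves for arbitrary finite MDPs, and we show how to extract the policy.

1. External risk can be isolated without forbidding randomization. The resulting *external CVaR* agrees with the static CVaR on deterministic policies. CVaR VI computes its optimum exactly, and one softmax policy approaches this optimum uniformly in $\alpha$ (Theorem 1).
2. For a fleet of systems with unknown dependence, the dual DP gives the minimax static CVaR of the aggregate return, up to a horizon-free error that vanishes with the size of the fleet (Theorem 2). Without communication, the order of this error cannot be improved (Theorem 3).
3. The guarantees survive discretization on a grid that does not depend on the states, transitions or rewards (Theorem 4).

On the counterexample of Hau et al. (2023), these results reverse the usual verdict. A fleet running the exact single-system optimum guarantees $50$, while a large fleet running the dual policy guarantees almost $100$. We make no optimality claim for the static CVaR of one system in isolation, where the negative results stand.

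Several ingredients come from earlier work. Chow et al. (2015, Prop. 1) interpret CVaR through budgeted perturbations of transitions. Sokota et al. (2023) showed that regularization makes dynamic programming on public beliefs sound in zero-sum games, and our use of the softmax follows their idea. Their theorem assumes unique equilibria, which can fail here, so we give a direct proof. Our worst-case dependence uses the belief splitting of Aumann & Maschler (1995). Delage et al. (2019) showed that randomization can reduce risk under ambiguity. Most proofs are given in Appendix B.

## 2 Static and External Risk in Reinforcement Learning

We consider an MDP $(\mathcal S,\mathcal A,P,\mathcal R,s_0,\gamma)$ with horizon $T\ge1$. We absorb the discount into the rewards by writing $r_t=\gamma^t\mathcal R$, so the return is $Z=\sum_{t<T}r_t(S_t,A_t,S_{t+1})$. Only transitions of positive probability appear in histories and in sums over successor states. Appendix A lists the notation.

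**Assumptions 1.** The sets $\mathcal S$ and $\mathcal A$ are finite. The rewards $r_t$ are nonnegative and sum to at most $1$ along every path. The conditions on rewards can always be met by an affine change of units.

**Policies.** A policy $\pi$ maps each history $H_t=(S_0,A_0,\dots,S_t)$ to a distribution $\pi(\cdot\mid H_t)$ over actions. It induces a law $P^\pi$ on histories. A *risk-dependent* policy keeps a level $Y_t\in[0,1]$, draws $A_t$ from $\tilde\pi_t(\cdot\mid S_t,Y_t)$, and computes $Y_{t+1}$ from $(t,S_t,Y_t,A_t,S_{t+1})$. Starting it at $Y_0=\alpha$ gives a policy $\tilde\pi^\alpha$.

### 2.1 Static CVaR and its dual decomposition

For $\alpha\in(0,1]$ and a bounded random variable $X$, we have (Föllmer & Schied, 2016)

$$
\mathrm{CVaR}_\alpha[X]=\min_{0\le\xi\le1/\alpha,\ \mathbb E\xi=1}\mathbb E[\xi X]=\max_{b\in\mathbb R}\Big\{b-\tfrac1\alpha\mathbb E(b-X)_+\Big\}. \tag{1}
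$$

By the first formula, CVaR is superadditive and positively homogeneous. By the second, it is convex in the law of $X$.

A *split* of $y\in[0,1]$ at $(s,a)$ is a family of levels $y_{s'}\in[0,1]$ with $\sum_{s'}P(s'\mid s,a)y_{s'}=y$. Splits are the usual state-level perturbations multiplied by $y$. Let $\mathrm{Ent}(p)=-\sum_ap_a\ln p_a$.

**Definition 1 (Dual DP).** For a temperature $\tau\ge0$, set $G^\tau_T=0$ and

$$
G^\tau_t(s,y,a)=\min_{\text{splits of }y}\ \sum_{s'}P(s'\mid s,a)\big[y_{s'}r_t(s,a,s')+G^\tau_{t+1}(s',y_{s'})\big], \tag{2}
$$

$$
G^\tau_t(s,y)=\max_{p\in\Delta(\mathcal A)}\Big\{\sum_ap_aG^\tau_t(s,y,a)+\tau y\,\mathrm{Ent}(p)\Big\}. \tag{3}
$$

The dual value is $v^\tau(\alpha)=G^\tau_0(s_0,\alpha)/\alpha$, and we write $v=v^0$.

At $\tau=0$ this is CVaR VI, written for the value function multiplied by $y$. At $\tau>0$, Equation 3 is the standard soft Bellman backup (Geist et al., 2019).

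### 2.2 External CVaR

For a randomized policy, the perturbation $\xi$ in Equation 1 reweights the agent's own draws as well as the transitions. We isolate external risk by allowing it to reweight only the transitions.

**Definition 2 (External CVaR).** A *risk assignment* at level $\alpha$ is a map $\mathcal Y$ from histories to $[0,1]$ such that $\mathcal Y(s_0)=\alpha$ and $(\mathcal Y(h,a,s'))_{s'}$ is a split of $\mathcal Y(h)$ for every history $h$ and action $a$. We define

$$
\mathrm{ECVaR}^\tau_\alpha(\pi)=\min_{\mathcal Y}\ \frac1\alpha\,\mathbb E^\pi\Big[\mathcal Y(H_T)\Big(Z+\tau\sum_{t<T}\mathrm{Ent}\big(\pi(\cdot\mid H_t)\big)\Big)\Big].
$$

The *external CVaR* is $\mathrm{ECVaR}_\alpha=\mathrm{ECVaR}^0_\alpha$.

The split condition is the state-level risk envelope constraint of Godbout & Durand (2025), imposed at every action.

**Remark 1.** If $\pi$ is deterministic, then $\mathrm{ECVaR}_\alpha(\pi)=\mathrm{CVaR}_\alpha[Z]$. Indeed, $\mathcal Y(H_T)/\alpha$ is always feasible in Equation 1. Conversely, a feasible $\xi$ gives the assignment $\mathcal Y(h)=\alpha\mathbb E^\pi[\xi\mid h]$, extended by keeping the level constant after any action that $\pi$ does not take.

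## 3 A Uniformly Optimal Risk-Dependent Policy

Our analysis follows subgradients through the two steps of the dual DP. For a convex function $f$ on $[0,1]$, let $\partial f(x)$ be the set of $z\in\mathbb R$ with $f(y)\ge f(x)+z(y-x)$ for all $y\in[0,1]$. This set is nonempty when $f$ is Lipschitz. The minimization step passes every subgradient on to the successor states.

**Lemma 1 (Splitting).** Let $f_1,\dots,f_n$ be convex functions on $[0,1]$ whose chord slopes lie in $[c,c']$. Let $P_j>0$ sum to one, and set

$$f(y)=\min\Big\{\sum_jP_jf_j(y_j):\ y_j\in[0,1],\ \sum_jP_jy_j=y\Big\}.$$

Then $f$ is convex with slopes in $[c,c']$. If $(x_j)$ is any minimizer for $f(x)$, then $\partial f(x)\subseteq\partial f_j(x_j)$ for all $j$.

A hard maximum has no such property. At a tie, it can have subgradients that the selected action does not have. The softmax removes this defect.

**Definition 3 (Softmax policy).** Let $\tau>0$ and $Q_t(s,y,a)=G^\tau_t(s,y,a)/y$, extended to $y=0$ by continuity. The softmax policy is

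$$\tilde\pi_t(a\mid s,y)\propto\exp\big(Q_t(s,y,a)/\tau\big).$$

Its next level is $y_{s'}$, taken from any fixed minimizer of Equation 2 for the action played.

**Lemma 2 (Subgradients of the softmax).** Let $\tau>0$. The functions $G^\tau_t(s,\cdot)$ and $G^\tau_t(s,\cdot,a)$ are convex and Lipschitz and vanish at $0$, so Definition 3 is well posed. For every $x\in[0,1]$, with $p=\tilde\pi_t(\cdot\mid s,x)$,

$$\partial G^\tau_t(s,x)=\tau\,\mathrm{Ent}(p)+\sum_ap_a\,\partial G^\tau_t(s,x,a).$$

Together, the lemmas show that an adversary gains nothing by departing from the levels that the policy computes.

**Theorem 1 (Uniform optimality).** Under Assumptions 1, let $\tau>0$ and let $\tilde\pi$ be the softmax policy. For every $\alpha\in(0,1]$,

$$
\mathrm{ECVaR}^\tau_\alpha(\tilde\pi^\alpha)=v^\tau(\alpha)=\max_\pi\mathrm{ECVaR}^\tau_\alpha(\pi). \tag{4}
$$

Moreover, for the unregularized objective,

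$$
\max_\pi\mathrm{ECVaR}_\alpha(\pi)=v(\alpha)\qquad\text{and}\qquad\mathrm{ECVaR}_\alpha(\tilde\pi^\alpha)\ge v(\alpha)-\tau T\ln|\mathcal A|. \tag{5}
$$

The first equality in Equation 4 says that the policy has no evaluation gap. The second says that it is optimal among all randomized history-dependent policies. The same $\tilde\pi$ serves every $\alpha$.

**Remark 2.** At $\tau=0$, the identity of Lemma 2 still holds wherever $Q_t(s,x,\cdot)$ has a unique maximizer, since that action remains optimal near $x$. The proof of Theorem 1 needs the identity only at reachable triples $(t,s,x)$. Hence, if ordinary CVaR VI meets no tie when started from $(s_0,\alpha)$, its policy is optimal for the static CVaR and has no evaluation gap.

### The counterexample of Hau et al. (2023) revisited

In this MDP the process moves to $s_1$ or $s_2$ with equal probability. State $s_2$ pays $200$. In $s_1$ there are three actions:

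- $a_1$ pays $600$ with probability $3/4$ and $-600$ otherwise;
- $a_2$ pays $0$;
- $a_3$ pays $-100$ or $400$ with equal probability.

At $\alpha=1/2$, the three deterministic policies have static CVaR $0$, $0$ and $50$. CVaR VI finds $G^0_1(s_1,y)=\max\{0,600y-300\}$ and reports $v(1/2)=100$. Its optimal split sends the level $1/2$ to $s_1$, where $a_1$ and $a_2$ are tied. The subgradient to be passed on is $200$, but the tied actions have slopes $600$ and $0$.

Now play $a_1$ with probability $1/3$ and $a_2$ otherwise. At level $y$, state $s_1$ contributes at least $200y-100$. Every split $y_1+y_2=1$ therefore gives a value of at least $200y_1-100+200y_2=100$. This mixture attains the reported value, and it never uses the statically optimal action $a_3$.

## 4 From External Risk to the Static CVaR of a Fleet

We now return to the ordinary static CVaR, with all randomness counted as risk. A *fleet* consists of $N$ possibly different MDPs that satisfy Assumptions 1, share the horizon $T$, and have at most $|\mathcal A|$ actions each. Given weights $w_i\ge0$ summing to one, its return is $\bar Z=\sum_iw_iZ^i$.

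A *controller* maps the joint history of all systems to a distribution over joint actions. A *local profile* $(\pi_1,\dots,\pi_N)$ is a controller that draws the actions independently, with $A^i_t\sim\pi_i(\cdot\mid H^i_t)$.

**Definition 4 (Admissible environment).** An *environment* draws the next joint state given the joint history, the joint action and possibly latent variables. It is *admissible* if, under every local profile, the history of each system $i$ has the law $P_i^{\pi_i}$ prescribed by its own MDP. The *guarantee* of a controller $\Pi$ is

$$W_\alpha(\Pi)=\inf_{\text{admissible environments}}\mathrm{CVaR}_\alpha[\bar Z].$$

Admissibility allows common shocks, hidden regimes and interactions, provided that they leave the law of each single system unchanged. The error term in our results is

$$\varepsilon_w(\alpha)=\|w\|_2\sqrt{\tfrac12\ln(1/\alpha)},$$

which equals $\sqrt{\ln(1/\alpha)/(2N)}$ for equal weights.

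The link with external risk is that a policy could secure its external CVaR as a static CVaR by placing fair bets on its own draws. The accumulated bets stay in an interval of length one, whatever the horizon.

**Lemma 3 (Fair bets on internal risk).** For every policy $\pi$ and level $\alpha$, there is a map $B$ from histories to $[0,1]$ with the following properties:

1. $B(h,a,s')$ does not depend on $s'$, and we denote it by $B(h,a)$.
2. $B(h)=\sum_a\pi(a\mid h)B(h,a)$.
3. Under $P^\pi$, we have $\mathrm{CVaR}_\alpha[Z-B(H_T)+B(s_0)]\ge\mathrm{ECVaR}_\alpha(\pi)$.

In a fleet these bets nearly cancel, so they never have to be placed.

**Proposition 1 (Evaluation of local profiles).** For every local profile and every $\alpha\in(0,1]$,

$$
\sum_iw_i\,\mathrm{ECVaR}_\alpha(\pi_i)-\varepsilon_w(\alpha)\ \le\ W_\alpha(\pi_1,\dots,\pi_N)\ \le\ \sum_iw_i\,\mathrm{ECVaR}_\alpha(\pi_i).
$$

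If all $\pi_i$ are deterministic, the upper bound is an equality.

The external CVaR of a policy is thus the limit of the worst-case static CVaR of many copies of it. We can now state our main result. Let $v_i$ be the value computed by CVaR VI on system $i$, and set $\bar v(\alpha)=\sum_iw_iv_i(\alpha)$.

**Theorem 2 (The dual DP solves the fleet problem).** For every fleet and every $\alpha\in(0,1]$, the following hold.

1. There is an admissible environment in which every controller has $\mathrm{CVaR}_\alpha[\bar Z]\le\bar v(\alpha)$.
2. In every admissible environment, the local profile of softmax policies $(\tilde\pi_1^\alpha,\dots,\tilde\pi_N^\alpha)$ has
$$\mathrm{CVaR}_\alpha[\bar Z]\ge\bar v(\alpha)-\varepsilon_w(\alpha)-\tau T\ln|\mathcal A|.$$

In particular,

$$\bar v(\alpha)-\varepsilon_w(\alpha)\ \le\ \sup_\Pi W_\alpha(\Pi)\ \le\ \bar v(\alpha).$$

The fleet problem has exponentially many joint states and an unknown transition law. Theorem 2 reduces it to $N$ separate dual DPs, and shows that communication is worth at most $\varepsilon_w(\alpha)$.

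The environment in the first statement has one hidden bad regime of probability $\alpha$, and the transitions are independent given the regime. The theorem therefore holds for any smaller class of environments that contains such two-regime models. In this environment, under a local profile, the risk level of CVaR VI is the posterior probability of the bad regime given a system's own history.

Consider $N$ equally weighted copies of the example of Section 3, whose returns have range $1200$, at $\alpha=1/2$. By Proposition 1, running the exact single-system optimum everywhere guarantees exactly $50$ for every $N$. The mixture of $a_1$ and $a_2$ guarantees at least $100-707/\sqrt N$.

We next show that $\varepsilon_w$ has the right order. Call a controller *non-communicating* if it selects a local profile before the start, possibly using a shared random seed that is hidden from the environment.

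**Theorem 3 (Optimality of the rate).** For every $\alpha\in(0,1/4]$, there is an MDP with $T=2$ satisfying Assumptions 1 such that, for every $N$, every non-communicating controller $\Pi$ of $N$ equally weighted copies has

$$W_\alpha(\Pi)\le v(\alpha)-\frac1{68}\min\Big\{1,\sqrt{\ln(1/\alpha)/N}\Big\}.$$

*Proof.* We use returns in $[-3,1]$, paid on the second transition, and rescale at the end. With probability $q=(1+\alpha)/4$, the first transition leads to a decision state $d$. Otherwise it leads to a state that pays $0$. In $d$, a safe action pays $-1$. A risky action pays $-3$ with probability $p=\alpha/(1+\alpha)$ and $1$ otherwise.

At level $y$, the safe action has value $-y$ in Equation 2, and the risky action has value at least $y-4p$. Averaging the two gives $G^0_1(d,y)\ge-2p$. Since $pq=\alpha/4$, it follows that $v(\alpha)\ge-1/2$.

The environment draws one of three hidden regimes.

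- *Crash*, with probability $\alpha/4$: all systems reach $d$, and all risky actions fail.
- *Mixed*, with probability $1/2$: each system reaches $d$ independently with probability $1/2$, and all risky actions succeed.
- *Quiet*, with probability $1/2-\alpha/4$: no system reaches $d$.

Each system reaches $d$ with probability $q$, and given this event the regime is a crash with probability $p$. The environment is therefore admissible.

A non-communicating controller is a mixture of deterministic local profiles. Since CVaR is convex in the law, it suffices to consider one such profile. Let $\sigma_i=1$ if system $i$ plays risky and $\sigma_i=-1$ otherwise, and let $b=\frac1N\sum_i\sigma_i$. Then $\bar Z=-2-b$ in a crash and $\bar Z=0$ in the quiet regime. In the mixed regime, $\bar Z=\frac b2+\frac1{2N}\sum_i\epsilon_i$, where the $\epsilon_i$ are independent uniform signs.

Set $k=\min\{N,\lfloor\log_2(1/\alpha)\rfloor-1\}$. Then $k\ge1$ and $k\ge\frac13\min\{N,\ln(1/\alpha)\}$. Divide the signs into $k$ blocks of size at least $N/(2k)$, with sums $U_1,\dots,U_k$, and let $D=\prod_j(1-\operatorname{sign}U_j)$. Given the mixed regime, we have $0\le D\le2^k$, $\mathbb ED=1$, and

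$$\mathbb E\Big[\frac DN\sum_i\epsilon_i\Big]=-\frac1N\sum_j\mathbb E|U_j|=:-\kappa .$$

For a sum $U$ of $n$ signs, Hölder's inequality gives $\mathbb E|U|\ge(\mathbb EU^2)^{3/2}/(\mathbb EU^4)^{1/2}\ge\sqrt{n/3}$. Hence $\kappa\ge\sqrt{k/(6N)}$.

We apply Equation 1 with two perturbations. Both equal $1/\alpha$ on a crash, which carries mass $1/4$. The first spreads the remaining mass evenly over the quiet regime, where its density is at most $2$. The second equals $3D/2\le1/\alpha$ on the mixed regime. They give

$$\mathrm{CVaR}_\alpha[\bar Z]\le-\frac12-\frac b4\qquad\text{and}\qquad\mathrm{CVaR}_\alpha[\bar Z]\le-\frac12+\frac b8-\frac{3\kappa}8 .$$

Averaging with weights $1/3$ and $2/3$ yields $\mathrm{CVaR}_\alpha[\bar Z]\le v(\alpha)-\kappa/4$. Rescaling the returns to $[0,1]$ turns this loss into $\kappa/16$. The claim follows because $16\sqrt{18}<68$. ∎

## 5 A Domain-Independent Discretization

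The practical appeal of the dual decomposition is that one grid on $[0,1]$ can serve every MDP. Theorem 1, however, relies on exact minimizers of Equation 2, and accurate values need not give accurate subgradients. We obtain stability by also regularizing the adversary, through a small terminal penalty.

**Definition 5 (Grid policy).** Fix an integer $m\ge2T$, and set

$$\eta=\frac1m,\qquad\delta=\frac{\eta^2}{T^2},\qquad I_t=[(T-t)\eta,\ 1-(T-t)\eta],\qquad\varphi(y)=\frac{\operatorname{dist}(y,I_0)^2}{2\eta}.$$

Let $\Gamma_t=I_t\cap\delta\mathbb Z$, which contains the endpoints of $I_t$. Each table $\hat G_t(s,\cdot)$ is computed on $\Gamma_t$ and interpolated linearly on $I_t$, starting from $\hat G_T(s,\cdot)=\varphi$ on $\Gamma_T$.

For $x\in\Gamma_t$, define $\hat G_t(s,x,a)$ by Equation 2, using $\hat G_{t+1}$ and splits with entries in $I_{t+1}$. Then set

$$\hat G_t(s,x)=\eta\ln\sum_ae^{\hat G_t(s,x,a)/\eta},\qquad\hat\pi_t(a\mid s,x)\propto e^{\hat G_t(s,x,a)/\eta}.$$

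The next level is the relevant entry of a minimizing split, rounded to the nearest point of $\Gamma_{t+1}$. The policy $\hat\pi^\alpha$ starts at the point of $\Gamma_0$ nearest to $\alpha$.

**Theorem 4 (Finitely many risk levels suffice).** Under Assumptions 1, for every $\alpha\in(0,1]$,

$$\mathrm{ECVaR}_\alpha(\hat\pi^\alpha)\ge v(\alpha)-\frac{T(T+5+\ln|\mathcal A|)}{\alpha m}.$$

The grid has $m^2T^2+1$ points. The interpolated tables are convex, so each minimization is a linear program. For any $\epsilon,\alpha_0\in(0,1)$, a policy that is $\epsilon$-optimal at all levels $\alpha\ge\alpha_0$ is therefore obtained from linear programs and softmax evaluations whose number and size are polynomial in $|\mathcal S|$, $|\mathcal A|$, $T$, $1/\epsilon$ and $1/\alpha_0$. By Proposition 1, these finite-memory policies guarantee $\bar v(\alpha)-\varepsilon_w(\alpha)-\epsilon$ in any fleet.

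## 6 Conclusion

The dual CVaR decomposition computes the optimal external CVaR of every finite MDP, and a softmax turns it into a policy that is near-optimal at all risk levels (Thm. 1). Up to a vanishing error, the same value is the best static CVaR that any controller can guarantee for a large fleet with unknown dependence (Thm. 2). The amount by which the dual DP overestimates the single-system optimum is therefore the amount that a large fleet gains by randomizing its decisions.

**Future Directions.** Two questions remain open.

1. *How much does communication improve the rate?* Theorem 2 bounds its value by $\varepsilon_w(\alpha)$, but Theorem 3 covers only non-communicating controllers.
2. *Which other risk measures give a tractable fleet problem?* For CVaR, two hidden regimes suffice, so the posterior is a scalar. Spectral risk measures suggest several regimes, and we do not know whether their posterior can be compressed.

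## References

- R. J. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.
- N. Bäuerle and J. Ott. Markov decision processes with average-value-at-risk criteria. *Mathematical Methods of Operations Research*, 74(3), 2011.
- Y. Chow, A. Tamar, S. Mannor, and M. Pavone. Risk-sensitive and robust decision-making: a CVaR optimization approach. *NeurIPS*, 2015.
- E. Delage, D. Kuhn, and W. Wiesemann. "Dice"-sion-making under uncertainty: when can a random decision reduce risk? *Management Science*, 65(7), 2019.
- E. A. Feinberg and R. Ding. Dynamically augmented CVaR for MDPs, 2025. Earlier version: Sequential optimization of CVaR, arXiv:2211.07288.
- H. Föllmer and A. Schied. *Stochastic Finance: An Introduction in Discrete Time*. De Gruyter, 2016.
- M. Geist, B. Scherrer, and O. Pietquin. A theory of regularized Markov decision processes. *ICML*, 2019.
- M. Godbout and A. Durand. On the fundamental limitations of dual static CVaR decompositions in Markov decision processes. arXiv:2507.14005, 2025.
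- J. L. Hau, E. Delage, M. Ghavamzadeh, and M. Petrik. On dynamic programming decompositions of static risk measures in Markov decision processes. *NeurIPS*, 2023.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301), 1963.
- P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 70(2), 2002.
- S. Min, C. C. Moallemi, and C. Maglaras. Risk-sensitive optimal execution via a conditional value-at-risk objective. arXiv:2201.11962, 2022.
- A. Muni, V. Taboga, E. Derman, P.-L. Bacon, and E. Delage. Reward redistribution for CVaR MDPs using a Bellman operator on L-infinity. arXiv:2602.03778, 2026.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- G. Ch. Pflug and A. Pichler. Time-consistent decisions and temporal decomposition of coherent risk functionals. *Mathematics of Operations Research*, 41(2), 2016.
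- R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2(3), 2000.
- S. Sokota, R. D'Orazio, C. K. Ling, D. J. Wu, J. Z. Kolter, and N. Brown. Abstracting imperfect information away from two-player zero-sum games. *ICML*, 2023.

## A Notation

| Symbol | Description |
|---|---|
| $r_t$, $Z$ | Discounted reward and return |
| $G^\tau_t$, $v^\tau$, $v$ | Dual DP tables, dual value, and CVaR VI value |
| $\mathcal Y$ | Risk assignment |
| $\mathrm{ECVaR}^\tau_\alpha$ | External CVaR with an entropy bonus |
| $\tilde\pi^\alpha$, $\hat\pi^\alpha$ | Softmax policy and grid policy for the initial level $\alpha$ |
| $\bar Z$, $\bar v$ | Weighted return and weighted dual value of a fleet |
| $W_\alpha(\Pi)$ | Worst-case static CVaR of the controller $\Pi$ |
| $\varepsilon_w(\alpha)$ | Error term for a finite fleet |
| $I_t$, $\Gamma_t$, $\varphi$ | Range of levels, grid, and terminal penalty |

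## B Omitted proofs

We first record a recursion for evaluating a fixed policy $\pi$. Set $F(h,y)=0$ on histories of length $T$. If $h$ has length $t<T$ and ends in $s$, set

$$
\begin{aligned}
F(h,y,a)&=\min_{\text{splits of }y}\sum_{s'}P(s'\mid s,a)\big[y_{s'}r_t(s,a,s')+F((h,a,s'),y_{s'})\big],\\
F(h,y)&=\sum_a\pi(a\mid h)F(h,y,a)+\tau y\,\mathrm{Ent}(\pi(\cdot\mid h)).
\end{aligned} \tag{6}
$$

The process $\mathcal Y(H_t)$ is a martingale under every policy. The expectation in Definition 2 therefore equals

$$\mathbb E^\pi\sum_{t<T}\big[\mathcal Y(H_{t+1})\,r_t(S_t,A_t,S_{t+1})+\tau\,\mathcal Y(H_t)\,\mathrm{Ent}(\pi(\cdot\mid H_t))\big].$$

Given the levels at their roots, disjoint subtrees can be minimized separately. Hence $F(s_0,\alpha)=\alpha\,\mathrm{ECVaR}^\tau_\alpha(\pi)$, and choosing minimizing splits from the root onward gives an optimal risk assignment.

### B.1 Results of Section 3

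#### Lemma 1 (Splitting)

*Proof outline.* A subgradient acts as a Lagrange multiplier, which separates the coordinates.

*Proof.* A convex combination of feasible families is feasible for the same combination of their means, so $f$ is convex. Let $y<y'$. A minimizer for $y$ can be raised coordinatewise to a family with mean $y'$, which gives $f(y')\le f(y)+c'(y'-y)$. Lowering a minimizer for $y'$ in the same way gives $f(y)\le f(y')-c(y'-y)$.

Let $z\in\partial f(x)$. For any $(y_j)\in[0,1]^n$ with mean $y$,

$$\sum_jP_j[f_j(y_j)-zy_j]\ge f(y)-zy\ge f(x)-zx=\sum_jP_j[f_j(x_j)-zx_j].$$

Taking $y_k=x_k$ for all $k\ne j$ shows that $z\in\partial f_j(x_j)$. ∎

#### Lemma 2 (Subgradients of the softmax)

*Proof outline.* The maximizer in Equation 3 is continuous in the level, so an envelope argument applies to both one-sided derivatives (cf. Milgrom & Segal, 2002).

*Proof.* The first claim follows by backward induction. Lemma 1 handles Equation 2, and Equation 3 is a supremum of uniformly Lipschitz convex functions that vanish at $0$. In particular, $Q_t(s,y,a)$ tends to a finite right derivative as $y\downarrow0$.

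Fix $t$ and $s$. Write $G=G^\tau_t(s,\cdot)$, and let $\Phi(p,y)$ be the expression in braces in Equation 3. The distribution $p(y)=\tilde\pi_t(\cdot\mid s,y)$ is continuous on $[0,1]$. It maximizes $\Phi(\cdot,y)$, by the Gibbs variational formula if $y>0$ and trivially if $y=0$. For $x<y$ we therefore have

$$\Phi(p(x),y)-\Phi(p(x),x)\le G(y)-G(x)\le\Phi(p(y),y)-\Phi(p(y),x).$$

Divide by $y-x$, and let either endpoint tend to the other. This gives, for the left and right derivatives,

$$D^\pm G(x)=\tau\,\mathrm{Ent}(p(x))+\sum_ap_a(x)\,D^\pm G^\tau_t(s,x,a).$$

Each subdifferential is the interval between the one-sided derivatives, with lower endpoint $-\infty$ at $0$ and upper endpoint $+\infty$ at $1$. The identity follows. ∎

#### Theorem 1 (Uniform optimality)

*Proof outline.* Every policy has $F\le G^\tau$. For the softmax policy, $F(h,\cdot)$ also lies above every supporting line of $G^\tau$ at the level that the policy holds.

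*Proof.* Comparing Equation 6 with Equations 2 and 3 gives $F(h,y)\le G^\tau_t(s,y)$ by backward induction. Thus $\mathrm{ECVaR}^\tau_\alpha(\pi)\le v^\tau(\alpha)$ for all $\pi$ and all $\tau\ge0$.

Now let $\tau>0$ and $\pi=\tilde\pi^\alpha$. Suppose that $h$ has length $t$ and ends in $s$, and that the policy holds the level $x$ at $h$. We claim that

$$
F(h,y)\ge G^\tau_t(s,x)+z(y-x)\qquad\text{for all }y\in[0,1]\text{ and }z\in\partial G^\tau_t(s,x). \tag{7}
$$

At $t=T$ we have $F=G^\tau_T=0$, and the claim is the definition of a subgradient.

For $t<T$, let $p=\tilde\pi_t(\cdot\mid s,x)$. Lemma 2 gives $z=\tau\,\mathrm{Ent}(p)+\sum_ap_az_a$ with $z_a\in\partial G^\tau_t(s,x,a)$. Fix $a$, write $P_{s'}$ and $r_{s'}$ for its transition probabilities and rewards, and let $(x_{s'})$ be the split used by the policy. By Lemma 1, $z_a-r_{s'}\in\partial G^\tau_{t+1}(s',x_{s'})$. For any split $(y_{s'})$ of $y$, the induction hypothesis gives

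$$
\begin{aligned}
\sum_{s'}P_{s'}\big[y_{s'}r_{s'}+F((h,a,s'),y_{s'})\big]
&\ge\sum_{s'}P_{s'}\big[x_{s'}r_{s'}+G^\tau_{t+1}(s',x_{s'})+z_a(y_{s'}-x_{s'})\big]\\
&=G^\tau_t(s,x,a)+z_a(y-x).
\end{aligned}
$$

Minimize over splits, average over $a$ with weights $p_a$, and add $\tau y\,\mathrm{Ent}(p)$. Since $p$ attains the maximum in Equation 3 at $x$, the result is Equation 7. Taking $h=s_0$ and $x=y=\alpha$ proves Equation 4.

The total entropy bonus lies in $[0,\tau T\ln|\mathcal A|]$, and $G^\tau\ge G^0$ by induction. Therefore

$$\mathrm{ECVaR}_\alpha(\tilde\pi^\alpha)\ge v^\tau(\alpha)-\tau T\ln|\mathcal A|\ge v(\alpha)-\tau T\ln|\mathcal A|.$$

Letting $\tau\downarrow0$ shows that $\sup_\pi\mathrm{ECVaR}_\alpha(\pi)=v(\alpha)$. The supremum is attained, because the policies form a compact set and $\mathrm{ECVaR}_\alpha$, as a minimum of continuous functions, is upper semicontinuous. ∎

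### B.2 Results of Section 4

#### Lemma 3 (Fair bets on internal risk)

*Proof outline.* We take $B$ to be a subgradient along an optimal risk assignment. It moves only when an action is drawn, while the risk level moves only on transitions, so their product is a martingale.

*Proof.* Use Equation 6 with $\tau=0$. Let $c(h)$ be the reward accumulated along $h$, and set $f(h,y)=F(h,y)+yc(h)$ and $f(h,y,a)=F(h,y,a)+yc(h)$. Then $f(h,y)=yZ(h)$ at length $T$, and

$$f(h,y,a)=\min_{\text{splits of }y}\sum_{s'}P(s'\mid s,a)f((h,a,s'),y_{s'}),\qquad f(h,y)=\sum_a\pi(a\mid h)f(h,y,a).$$

By Lemma 1, all these functions are convex with slopes in $[0,1]$. For such a function $g$, set $\partial^\circ g(x)=\partial g(x)\cap[0,1]$. This is the nonempty interval $[D^-g(x),D^+g(x)]$, with the conventions $D^-g(0)=0$ and $D^+g(1)=1$. Consequently, $\partial^\circ$ commutes with convex combinations of such functions.

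Let $\mathcal Y$ be a risk assignment built from minimizing splits, and choose $B(s_0)\in\partial^\circ f(s_0,\alpha)$. Given $B(h)\in\partial^\circ f(h,\mathcal Y(h))$, choose $B(h,a)\in\partial^\circ f(h,\mathcal Y(h),a)$ with $\sum_a\pi(a\mid h)B(h,a)=B(h)$. Set $B(h,a,s')=B(h,a)$. By Lemma 1, this number lies in $\partial^\circ f((h,a,s'),\mathcal Y(h,a,s'))$, so the construction continues. Properties 1 and 2 hold by construction.

Write $B_t=B(H_t)$ and $Y_t=\mathcal Y(H_t)$. Averaging first over $S_{t+1}$ and then over $A_t$ gives $\mathbb E[Y_{t+1}B_{t+1}\mid H_t]=Y_tB_t$. Hence $\mathbb E[Y_TB_T]=\alpha B_0$.

At time $T$, the subgradient condition says that $Y_T$ maximizes $y(B_T-Z)$ over $y\in[0,1]$. It follows that

$$\mathbb E(B_T-Z)_+=\mathbb E[Y_T(B_T-Z)]=\alpha B_0-\alpha\,\mathrm{ECVaR}_\alpha(\pi).$$

Property 3 follows from Equation 1 with $X=Z-B_T+B_0$ and $b=B_0$. ∎

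#### Proposition 1 (Evaluation of local profiles)

*Proof outline.* For the upper bound, one hidden coin realizes the risk assignments of all systems at once. For the lower bound, we show that the bets of Lemma 3 concentrate in every environment.

*Proof.* **Upper bound.** Given risk assignments $\mathcal Y_1,\dots,\mathcal Y_N$ at level $\alpha$, draw a latent $\Theta\sim\mathrm{Bernoulli}(\alpha)$. Given $\Theta$, the joint history and the joint action, let the systems move independently. After its own history $h$ and action $a$, system $i$ moves to $s'$ with probability

$$
P_i(s'\mid s,a)\frac{\mathcal Y_i(h,a,s')}{\mathcal Y_i(h)}\ \text{ if }\Theta=1,\qquad P_i(s'\mid s,a)\frac{1-\mathcal Y_i(h,a,s')}{1-\mathcal Y_i(h)}\ \text{ if }\Theta=0. \tag{8}
$$

The split condition makes these probability distributions. Almost surely, no zero denominator is encountered. Under any local profile the ratios telescope, so that

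$$\mathbb P(H^i_t=h,\Theta=1)=P_i^{\pi_i}(h)\,\mathcal Y_i(h),\qquad\mathbb P(H^i_t=h,\Theta=0)=P_i^{\pi_i}(h)\,(1-\mathcal Y_i(h)).$$

These sum to $P_i^{\pi_i}(h)$, so the environment is admissible. Taking $\xi=\Theta/\alpha$ in Equation 1 gives

$$\mathrm{CVaR}_\alpha[\bar Z]\le\mathbb E[\bar Z\mid\Theta=1]=\sum_i\frac{w_i}\alpha\,\mathbb E^{\pi_i}[\mathcal Y_i(H^i_T)Z^i].$$

Choosing each $\mathcal Y_i$ optimal for $\pi_i$ proves the upper bound.

**Lower bound.** Fix an admissible environment. Apply Lemma 3 to each $\pi_i$, write $B^i_t=B^i(H^i_t)$, and set $M=\sum_iw_i(B^i_T-B^i_0)$. The variable $Z^i-B^i_T+B^i_0$ depends only on $H^i_T$, whose law is $P_i^{\pi_i}$. By superadditivity and Lemma 3,

$$
\mathrm{CVaR}_\alpha[\bar Z]\ge\sum_iw_i\,\mathrm{ECVaR}_\alpha(\pi_i)+\mathrm{CVaR}_\alpha[M]. \tag{9}
$$

If all policies are deterministic, then $M=0$ almost surely, which proves the equality case.

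In general the variables $B^i_T$ may be dependent. Fix $\lambda>0$ and let $\ell_i(b)=1-b+be^{-\lambda w_i}$, so that $e^{-\lambda w_ib}\le\ell_i(b)$ on $[0,1]$. Given the joint history at time $t$, each $B^i_{t+1}$ is a function of $A^i_t$ alone. These variables are therefore conditionally independent, with means $B^i_t$. Since each $\ell_i$ is affine, $\prod_i\ell_i(B^i_t)$ is a martingale. Thus

$$\mathbb Ee^{-\lambda M}\le\prod_ie^{\lambda w_iB^i_0}\,\ell_i(B^i_0)\le e^{\lambda^2\|w\|_2^2/8}.$$

The last step uses the inequality $e^{ub}(1-b+be^{-u})\le e^{u^2/8}$, valid for $b\in[0,1]$ and $u\in\mathbb R$ (Hoeffding, 1963).

For any $\xi$ feasible in Equation 1, Jensen's inequality gives $e^{-\lambda\mathbb E[\xi M]}\le\mathbb E[\xi e^{-\lambda M}]\le\mathbb Ee^{-\lambda M}/\alpha$. Hence

$$\mathrm{CVaR}_\alpha[M]\ge-\inf_{\lambda>0}\Big\{\frac{\lambda\|w\|_2^2}8+\frac{\ln(1/\alpha)}\lambda\Big\}=-\varepsilon_w(\alpha).$$

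Substituting into Equation 9 completes the proof. ∎

#### Theorem 2 (The dual DP solves the fleet problem)

*Proof outline.* We build the two-regime environment from the splits of CVaR VI. In the bad regime, the Bellman inequality bounds each system's return, whatever the controller observes.

*Proof.* Let $\mathcal Y_i$ start at $\alpha$ and follow minimizers of Equation 2 for system $i$ at $\tau=0$, at every history and action. Consider the admissible environment of Equation 8, and fix any controller.

Fix a system and drop its index. Given $\Theta=1$, the level $Y_t=\mathcal Y(H_t)$ is almost surely positive. Let $\mathcal F_t$ denote the joint history together with the joint action at time $t$. By Equation 8 and the choice of splits,

$$\mathbb E\Big[r_t(S_t,A_t,S_{t+1})+\frac{G^0_{t+1}(S_{t+1},Y_{t+1})}{Y_{t+1}}\ \Big|\ \mathcal F_t,\ \Theta=1\Big]=\frac{G^0_t(S_t,Y_t,A_t)}{Y_t}\le\frac{G^0_t(S_t,Y_t)}{Y_t}.$$

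Taking expectations and summing over $t$ gives $\mathbb E[Z^i\mid\Theta=1]\le v_i(\alpha)$ for each $i$. Therefore $\mathrm{CVaR}_\alpha[\bar Z]\le\mathbb E[\bar Z\mid\Theta=1]\le\bar v(\alpha)$, which is the first statement.

The second statement combines Proposition 1 with Equation 5. Letting $\tau\downarrow0$ gives the bounds on $\sup_\Pi W_\alpha(\Pi)$. ∎

### B.3 Results of Section 5

#### Theorem 4 (Finitely many risk levels suffice)

*Proof outline.* We compare the tables with an exact recursion whose levels range over $\mathbb R$. This recursion is smooth, and the terminal penalty keeps its levels inside the intervals $I_t$. Smoothness turns accurate values into accurate slopes, so the induction behind Equation 7 goes through with a small error at each step.

*Proof.* We use the following fact (Nesterov, 2004, Thm. 2.1.5). For a differentiable convex function $f$ on $\mathbb R$, let $D_f(y,x)=f(y)-f(x)-f'(x)(y-x)$. Then $f'$ is $L$-Lipschitz if and only if $D_f(y,x)\le L(y-x)^2/2$ for all $x,y$. In that case,

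$$
(f'(y)-f'(x))^2\le2L\,D_f(y,x). \tag{10}
$$

**Step 1: a smooth recursion.** Set $K_T(s,\cdot)=\varphi$ on $\mathbb R$. Define $K_t(s,y,a)$ by Equation 2, using $K_{t+1}$ and splits with arbitrary real entries. Set $K_t(s,y)=\eta\ln\sum_ae^{K_t(s,y,a)/\eta}$. Let $\rho_t(s)\le1$ be the largest total reward along a path from $s$ at time $t$.

We claim that $K_t(s,\cdot)$ and $K_t(s,\cdot,a)$ are convex and differentiable, with derivatives that are Lipschitz with constant $L_t=(1+(T-t)/4)/\eta$ and satisfy

$$
0\le K'-\varphi'\le\rho_t(s). \tag{11}
$$

This holds at $t=T$. For the induction step, fix $(s,a)$, index its successors by $j$, and let $f_j(y)=yr_j+K_{t+1}(s_j,y)$. Then $0\le f_j'-\varphi'\le\rho_t(s)$, so each $f_j$ grows quadratically. A minimizing split $(y_j^\star)$ of $y$ therefore exists, and the derivatives $f'_j(y^\star_j)$ have a common value $z$. Shifting all entries by $u\in\mathbb R$ gives

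$$K_t(s,y+u,a)\le K_t(s,y,a)+zu+L_{t+1}u^2/2.$$

The function $K_t(s,\cdot,a)$ is convex, as in Lemma 1. It is thus differentiable with derivative $z$ at $y$, and its derivative is $L_{t+1}$-Lipschitz. Some $y_j^\star$ is at most $y$ and some is at least $y$. As $\varphi'$ is nondecreasing, Equation 11 follows for $K_t(s,\cdot,a)$.

For the softmax step, write $K_a=K_t(s,\cdot,a)$ and $p_a\propto e^{K_a/\eta}$. Then $K'=\sum_ap_aK_a'$, which preserves Equation 11. Almost everywhere,

$$K''=\sum_ap_aK_a''+\operatorname{Var}_p(K_a')/\eta.$$

By Equation 11, the variance is at most $1/4$. This proves the claim, and we may use $L=2T/\eta\ge L_0$ throughout.

The same inequalities give $|\varphi'(y^\star_j)-\varphi'(y)|\le1$. Since $I_t=\{y:|\varphi'(y)|\le t\}$, every minimizing split of a level in $I_t$ has its entries in $I_{t+1}\subseteq[0,1]$.

**Step 2: accuracy of the tables.** Linear interpolation with mesh $\delta$ overestimates $K_t(s,\cdot)$ by an amount in $[0,L\delta^2/8]$. Both backups are monotone and commute with adding constants. By Step 1, restricting the splits to $I_{t+1}$ does not change $K_t$ on $I_t$. Backward induction therefore gives $\hat G_t\ge K_t$ on $I_t$ and

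$$
0\le\hat G_t(s,x,a)-K_t(s,x,a)\le\iota:=TL\delta^2/8=\eta\delta/4\qquad(x\in\Gamma_t). \tag{12}
$$

Similarly, $K_t\ge G^0_t$ on $I_t$, because $\varphi\ge0$, the minimizing splits have entries in $I_{t+1}$, and the soft maximum dominates the maximum.

**Step 3: approximate supporting lines.** Let $F$ be given by Equation 6 for $\hat\pi^\alpha$ with $\tau=0$. Suppose that $h$ has length $t$ and ends in $s$, and that the policy holds the level $x\in\Gamma_t$ at $h$. We claim that, for all $y\in[0,1]$,

$$
F(h,y)\ge K_t(s,x)+K_t'(s,x)(y-x)-e_t,\qquad e_t=\tfrac12T^2\eta+(T-t)(3+\ln|\mathcal A|)\eta. \tag{13}
$$

At $t=T$, the tangent lies below $\varphi$, and $\varphi\le T^2\eta/2$ on $[0,1]$. The claim follows since $F=0$.

For $t<T$, fix $a$ and use the notation of Step 1. Let $(y^\star_j)$ be an exact minimizing split of $x$. Let $(x_j)$ be the split found by the algorithm, and let $\hat x_j$ be its rounded entries. Both splits have mean $x$, and the derivatives $f_j'(y_j^\star)$ are equal. Hence

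$$\sum_jP_jD_{f_j}(x_j,y^\star_j)=\sum_jP_jf_j(x_j)-K_a(x)\le\hat G_t(s,x,a)-K_a(x)\le\iota.$$

Let $d_j=|f_j'(\hat x_j)-f_j'(y^\star_j)|$. By Equation 10 and the Cauchy–Schwarz inequality,

$$\sum_jP_jd_j\le\frac{L\delta}2+\sqrt{2L\iota}=\frac\eta T+\frac\eta{\sqrt T}\le2\eta.$$

The tangent of $f_j$ at $\hat x_j$ minus its tangent at $y_j^\star$ is affine, is nonnegative at $\hat x_j$, and has slope $\pm d_j$. It is thus at least $-d_j$ on $[0,1]$. For any split $(y_j)$ of $y$, the induction hypothesis now gives

$$y_jr_j+F((h,a,s_j),y_j)\ge f_j(y_j^\star)+K_a'(x)(y_j-y_j^\star)-d_j-e_{t+1}.$$

Averaging over $j$ and minimizing over splits, we obtain

$$
F(h,y,a)\ge K_a(x)+K_a'(x)(y-x)-2\eta-e_{t+1}. \tag{14}
$$

It remains to average over $\hat p=\hat\pi_t(\cdot\mid s,x)$. By Equation 12,

$$\sum_a\hat p_aK_a(x)\ge\hat G_t(s,x)-\eta\,\mathrm{Ent}(\hat p)-\iota\ge K_t(s,x)-\eta\ln|\mathcal A|-\iota.$$

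Equation 12 also gives $\hat p_a\ge e^{-\iota/\eta}p_a$, so the total variation distance between $\hat p$ and $p$ is at most $\iota/\eta$. The slopes $K_a'(x)$ lie in an interval of length one, and therefore $|\sum_a\hat p_aK_a'(x)-K_t'(s,x)|\le\iota/\eta$. Since $\iota+\iota/\eta\le\eta$, averaging Equation 14 proves Equation 13.

**Step 4: the initial level.** The starting level $x\in\Gamma_0$ satisfies $|x-\alpha|\le T\eta$. Since $\varphi'(x)=0$, Equation 11 gives $K_0'(s_0,x)\in[0,1]$. By Lemma 1 and backward induction, $G^0_0(s_0,\cdot)$ also has slopes in $[0,1]$. Equation 13 at $y=\alpha$ and Step 2 give

$$\alpha\,\mathrm{ECVaR}_\alpha(\hat\pi^\alpha)\ge G^0_0(s_0,x)-T\eta-e_0\ge\alpha v(\alpha)-2T\eta-e_0.$$

Finally, $2T\eta+e_0\le T(T+5+\ln|\mathcal A|)/m$. ∎
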